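\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\cS}{\mathcal S}
\newcommand{\tO}{\widetilde O}

\title{Sharp infill asymptotics for the switching deadline-constrained model: a logarithmic correction and efficient estimation of the time to transition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies the likelihood of the \emph{Switching Regulatory Deadline-Constrained Model} of Mercuri, Perchiazzo, Rroji and Stefani when $n$ observations fill a fixed window. Their main theorem asserts uniform convergence of the normalized log-likelihood, without a rate. We show that its limit must be replaced by a functional of the realized regime path, and we prove a uniform second-order expansion around the corrected limit for any finite number of regimes. The uniform error, multiplied by $\log n$, converges to an explicit limit that is positive in standard specifications. The maximum likelihood estimator is much more accurate than this logarithmic rate suggests. On an explicit identification event it is $\sqrt n$-consistent, asymptotically mixed normal, and as efficient as if the regimes were observed. Volatility curves may cross, the drift and the generator may be unknown, and the structural time points and deadlines may be estimated as well. In particular, we obtain confidence sets for the Time to Transition.
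\end{abstract}

\section{Introduction}

Climate regulation announces dates by which emissions must fall, and asset prices carry information on whether those dates are believed. \citet{MPRS} extract this information from the difference $X_t$ between two nodes of the greenium term structure. In their Switching Regulatory Deadline-Constrained Model (SRDCM), a hidden Markov chain selects a perceived deadline $T_j$. While regime $j$ is active, $X$ is a mean-reverting Gaussian bridge to zero at $T_j$, whose volatility starts to decay at a structural time point $\tau_j$. The Time to Transition in that regime is $T_j-t$.

Since deadlines are finite, the natural asymptotic scheme keeps the window fixed and refines the grid. Theorem~1 of \citet{MPRS} states that, with two regimes, the normalized log-likelihood $M_n$ converges uniformly in probability to a deterministic function. Consistency of the diffusion parameters is deduced from it. No rate or limit law is given, and the drift, the generator and the dates $\tau_j,T_j$ are held fixed. The estimation of $\tau_j$ is left open in their Remark~2.

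Our first contribution is a sharp version of that theorem. The statement needs a correction, because the limit depends on the regime path $S$ that generated the data (Proposition~\ref{prop:counter}). With the corrected limit $M_\infty$, Theorem~\ref{thm:global} gives
\[
M_n=M_\infty+R_{\log n}+O_p\big((\log\log n/\log n)^2\big)
\]
uniformly in all parameters, where $R_{\log n}$ is explicit. We deduce the exact limit of $\log n\cdot\sup|M_n-M_\infty|$. The correction is of order $1/\log n$ at parameter values for which one regime overstates the volatility, another understates it, and the two fit equally well.

Our second contribution concerns estimation. Theorem~\ref{thm:local} shows that, near the true value, the observed and the complete-data log-likelihood ratios have the same quadratic expansion. This gives an efficient $\sqrt n$ limit law in place of consistency. Corollary~\ref{cor:dates} applies it with $\tau_j$ and $T_j$ unknown.

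The closest statistical result is that of \citet{Cheng}, who proves local asymptotic normality for hidden switching diffusions and shows that no information on the diffusion parameters is lost. That work allows multidimensional, state-dependent coefficients, which we do not. It requires ergodicity, a horizon tending to infinity, smooth dependence on the parameters, and uniform separation of distinct covariances. Here the horizon is fixed, the information is random, the coefficients have kinks at unknown dates, and the volatility curves may cross. For fixed horizons without hidden regimes see, among others, \citet{GJ} and \citet{Gobet}; a single volatility change point is treated by \citet{IY}. For hidden Markov models, \citet{DM} study misspecification with fixed transition probabilities, and \citet{PQ} study the entropy rate under rare transitions.

The mechanism behind the logarithmic term is known in statistical mechanics. With two regimes, constant coefficients and an exact tie, the likelihood is essentially the partition function of an Ising chain in a centered random field. Its logarithmic singularity goes back to \citet{DH} and is established by \citet{GG}, \citet{Collin24}, \citet{DSS} and \citet{CGGH}. In that case finer expansions than ours are available. We borrow from this literature the comparison of the free energy with the maximal energy; see \citet{Collin25}. The function $\Phi_\Gamma$ below is the growth rate of the downward truncated variation of a Brownian motion with drift \citep{LM}. What we add is an estimate that is uniform across ties and near-ties, a reduction from $m$ regimes to two, and their application to a time-inhomogeneous likelihood.

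Section~\ref{sec:model} sets out the model. Section~\ref{sec:global} gives the expansion of the contrast, and Section~\ref{sec:local} treats estimation. Section~\ref{sec:concl} concludes. All proofs are in the appendices.

\section{The switching model on a fixed horizon}\label{sec:model}

\subsection{Regime-wise bridges}

Fix a window $[t_0,l]$ of length $L$, and let $\Delta_n=L/n$ and $t_i=t_0+i\Delta_n$. The set of regimes is $\cS=\{1,\dots,m\}$, with $m\ge2$. In regime $j$ the process solves
\[
dX_t=a_j[\phi_j(t)-X_t]\,dt+g_j(t)\,dW_t
\]
and is conditioned on $X_{T_j}=0$. We write the coefficients as functions of calendar time. The \emph{power specification} of \citet{MPRS} is, for $t\le T_j$,
\begin{equation}\label{eq:power}
g_j(t)=\theta_j^-\min\Big\{1,\Big(\frac{T_j-t}{T_j-\tau_j}\Big)^{\theta_j^+}\Big\},\qquad
\phi_j(t)=b_j^-\min\Big\{1,\Big(\frac{T_j-t}{T_j-\tau_j}\Big)^{b_j^+}\Big\}.
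\end{equation}
The unconditioned transition from $(t,x)$ to time $u$ has mean and variance
\[
\mathsf m_j(t,u,x)=e^{-a_j(u-t)}x+a_j\int_t^ue^{-a_j(u-y)}\phi_j(y)\,dy,\qquad
v_j(t,u)=\int_t^ue^{-2a_j(u-y)}g_j^2(y)\,dy .
\]
By Gaussian conditioning, the bridge transition from $(t_{i-1},x)$ to time $t_i$ is normal, with mean and variance
\begin{equation}\label{eq:bridge}
\mathsf m_j(t_{i-1},t_i,x)-e^{-a_j(T_j-t_i)}\frac{v_j(t_{i-1},t_i)}{v_j(t_{i-1},T_j)}\mathsf m_j(t_{i-1},T_j,x),
\qquad
\frac{v_j(t_{i-1},t_i)\,v_j(t_i,T_j)}{v_j(t_{i-1},T_j)}.
\end{equation}

The regime chain has initial law $\pi$ and generator $Q=(q_{jk})$. All these objects depend continuously on a parameter $\psi=(\theta,\eta)\in\Psi=\Theta\times\mathcal H$, where $\Theta\subset\mathbb R^d$ and $\mathcal H$ are compact subsets of Euclidean spaces. The \emph{visible block} $\theta$ determines the variances
\[
c_j(t,\theta):=g_j^2(t),\qquad t\in[t_0,l],
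\]
and may include $\tau_j$ and $T_j$. The nuisance block $\eta$ determines $(\pi,Q)$ and holds the remaining parameters: the drift parameters, and the diffusion parameters that act only after $l$.

\begin{assumption}\label{ass:basic}
There is a constant $C_0$ such that, for every $j\in\cS$ and $\psi\in\Psi$:
\begin{enumerate}
\item[(i)] $c_j$ is Lipschitz on $[t_0,l]\times\Theta$, with values in $[1/C_0,C_0]$;
\item[(ii)] $0\le a_j\le C_0$, $l<T_j\le C_0$, $v_j(l,T_j)\ge1/C_0$, and $|\phi_j|,|g_j|\le C_0$ on $[t_0,T_j]$;
\item[(iii)] $\pi_j\ge1/C_0$, and $1/C_0\le q_{jk}\le C_0$ for $k\ne j$.
\end{enumerate}
\end{assumption}

This covers the setting of \citet{MPRS}, where $m=2$, the initial law is positive, and the drift and the generator are fixed. The lower bound on $v_j(l,T_j)$ follows from their gap and ellipticity conditions.

\subsection{Observations and contrast}

Let $\psi_0=(\theta_0,\eta_0)$ be the true value. Let $S$ be the continuous-time chain with parameter $\eta_0$, independent of $W$. We observe $X_{t_0},\dots,X_{t_n}$, where $X_{t_0}$ is a given constant and
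\begin{equation}\label{eq:dgp}
dX_t=\beta_{\bar S_t}(t,X_t)\,dt+c_{\bar S_t}(t,\theta_0)^{1/2}\,dW_t .
\end{equation}
Here $\beta_j$ is the bridge drift at $\psi_0$, namely
\[
\beta_j(t,x)=a_j[\phi_j(t)-x]-g_j^2(t)e^{-a_j(T_j-t)}\,\mathsf m_j(t,T_j,x)/v_j(t,T_j).
\]
We allow both \emph{lattice switching}, where $\bar S_t=S_{t_{i-1}}$ on $[t_{i-1},t_i)$, and \emph{continuous switching}, where $\bar S=S$. The proofs use only that $\beta_j$ is affine in $x$ with bounded coefficients. They therefore also cover data from the unconditioned equation.

For $s\in\cS^n$ put $P_n^\eta(s)=\pi_{s_1}\prod_{i=2}^n(e^{Q\Delta_n})_{s_{i-1}s_i}$. Let $f_{ij}(\psi)$ be the normal density with moments \eqref{eq:bridge} and $x=X_{t_{i-1}}$, evaluated at $X_{t_i}$. The observed contrast is
\begin{equation}\label{eq:Mn}
M_n(\psi)=\frac1n\log\sum_{s\in\cS^n}P_n^\eta(s)\prod_{i=1}^nf_{is_i}(\psi)+\frac12\log(2\pi\Delta_n).
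\end{equation}
This is the contrast of \citet{MPRS}: their integrand depends on a regime path only through its values on the grid, so their integral is the sum in \eqref{eq:Mn}. Under lattice switching this sum is the exact likelihood.

Throughout, $\hat\eta_n$ is an arbitrary $\mathcal H$-valued statistic, and $\hat\theta_n$ is a measurable maximizer of $M_n(\cdot,\hat\eta_n)$ over $\Theta$. This includes the joint maximum likelihood estimator, as well as the estimator obtained by fixing $\eta$ at a possibly wrong value.

\section{$n$-Infill asymptotics of the observed contrast}\label{sec:global}

\subsection{Second-order expansion}

Define the realized variance, the variance ratios and the Gaussian Kullback--Leibler function by
\[
c^0(u)=c_{S_u}(u,\theta_0),\qquad r_j(u,\theta)=\frac{c^0(u)}{c_j(u,\theta)},\qquad K(r)=\frac{r-1-\log r}2 .
\]
The limit contrast is
\begin{equation}\label{eq:Minf}
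\begin{aligned}
M_\infty(\theta;S)&=-\frac1{2L}\int_{t_0}^l\min_j\Big\{\log c_j(u,\theta)+\frac{c^0(u)}{c_j(u,\theta)}\Big\}du\\
&=-\frac1{2L}\int_{t_0}^l\big(1+\log c^0(u)\big)du-\frac1L\int_{t_0}^l\min_jK(r_j(u,\theta))\,du .
\end{aligned}
\end{equation}
For $\Gamma,\mu,w>0$ let
\[
\Phi_\Gamma(\mu,w)=\frac{\mu}{e^{4\Gamma\mu/w}-1},
\]
extended by continuity, so that $\Phi_\Gamma(0,w)=w/(4\Gamma)$ and $\Phi_\Gamma(\mu,0)=0$. For $r\in(0,\infty)^m$ let
\begin{equation}\label{eq:F}
F_\Gamma(r)=\max_{j,k\in\cS}\Big\{-\min\{K(r_j),K(r_k)\}+\Phi_\Gamma\Big(|K(r_j)-K(r_k)|,\tfrac12(r_j-r_k)^2\Big)\Big\}.
\end{equation}
With $r(u,\theta)=(r_j(u,\theta))_{j\in\cS}$, the correction term is
\[
R_\Gamma(\theta;S)=\frac1L\int_{t_0}^l\Big[F_\Gamma(r(u,\theta))+\min_jK(r_j(u,\theta))\Big]du\ \ge0 .
\]

\begin{theorem}\label{thm:global}
Under Assumption~\ref{ass:basic},
\[
\sup_{(\theta,\eta)\in\Psi}\big|M_n(\theta,\eta)-M_\infty(\theta;S)-R_{\log n}(\theta;S)\big|
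=O_p\Big(\Big(\frac{\log\log n}{\log n}\Big)^2\Big).
\]
This holds conditionally on almost every path of $S$, and also unconditionally.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:global}.
\end{proof}

No identifiability or separation of the regimes is required. To state the exact rate, let $\mathcal J(u,\theta)$ be the set of regimes that minimize $K(r_j(u,\theta))$, and put
\[
D(\theta;S)=\frac1{8L}\int_{t_0}^l\max_{j,k\in\mathcal J(u,\theta)}\Big(\log\frac{c_j(u,\theta)}{c_k(u,\theta)}\Big)^2du .
\]
By \eqref{eq:Minf}, the set of maximizers of $M_\infty(\cdot;S)$ is
\[
\Theta_0(S)=\big\{\theta\in\Theta:\ c^0(u)\in\{c_1(u,\theta),\dots,c_m(u,\theta)\}\text{ for almost every }u\big\},
\]
and it contains $\theta_0$.

\begin{corollary}\label{cor:rate}
Under Assumption~\ref{ass:basic}, the following limits hold in probability.
\begin{enumerate}
\item[(i)] $\log n\,[M_n(\theta,\eta)-M_\infty(\theta;S)]\to D(\theta;S)$ for each $(\theta,\eta)$, and
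\[
\log n\sup_{(\theta,\eta)\in\Psi}|M_n(\theta,\eta)-M_\infty(\theta;S)|\longrightarrow\max_{\theta\in\Theta}D(\theta;S).
\]
\item[(ii)] $\operatorname{dist}(\hat\theta_n,\Theta_0(S))\to0$.
\end{enumerate}
\end{corollary}
\begin{proof}
See Appendix~\ref{app:global}.
\end{proof}

\begin{remark}\label{rem:sharp}
Consider \eqref{eq:power} with $m=2$, fixed dates $\tau_1,\tau_2>t_0$, and a box $\Theta$ in which $\theta_1^-$ and $\theta_2^-$ have the same range. Let $\theta_0$ be interior. On an initial interval, $c^0$ and both $c_j$ are constant in time. Choose $r_1>1>r_2$ close to $1$ with $K(r_1)=K(r_2)$, and set $(\theta_j^-)^2=c^0(t_0)/r_j$. Then $D(\theta;S)>0$. Hence $\max_\theta D(\theta;S)>0$ almost surely, and the uniform rate is exactly $1/\log n$.
\end{remark}

\subsection{Comparison with the deterministic limit}

The limit in Theorem~1 of \citet{MPRS} is a supremum over paths with finitely many switches. Its integrands are continuous in time, so it equals
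\[
\overline M_\infty(\theta)=-\frac1{2L}\int_{t_0}^l\min_j\Big\{\log c_j(u,\theta)+\frac{c_j(u,\theta_0)}{c_j(u,\theta)}\Big\}du .
\]
This differs from \eqref{eq:Minf} in the numerator. The difference comes from applying the single-regime limit along each candidate path as if that path had generated the data. The next example satisfies all the hypotheses of that theorem, including uniqueness of the maximizer.

\begin{proposition}\label{prop:counter}
In \eqref{eq:power} take $m=2$, $[t_0,l]=[0,5/2]$, $\tau_1=\tau_2=1$, $T_1=3$ and $T_2=5$. Let $\theta=(\theta_1^-,\theta_1^+,\theta_2^-,\theta_2^+)\in[1/2,3]^4$ and $\theta_0=(2,1,1,1)$.
\begin{enumerate}
\item[(i)] The true value is the unique maximizer of $\overline M_\infty$. This remains so for true values near $\theta_0$.
\item[(ii)] $M_\infty(\theta_0;S)<\overline M_\infty(\theta_0)$ almost surely. Hence $M_n$ does not converge to $\overline M_\infty$.
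\item[(iii)] If $\theta'\ne\theta_0$ differs from $\theta_0$ only in regime $2$, no estimator is consistent at both points.
\end{enumerate}
\end{proposition}
\begin{proof}
See Appendix~\ref{app:global}.
\end{proof}

By (iii), the unconditional consistency stated in Corollary~3 of \citet{MPRS} cannot hold in general. One has to restrict attention to an event on which the regimes have been visited.

\section{Estimation of the diffusion blocks and of the deadlines}\label{sec:local}

\subsection{Local expansion and efficiency}

\begin{assumption}\label{ass:local}
The point $\theta_0$ is interior to $\Theta$, and the following hold.
\begin{enumerate}
\item[(i)] The quantities $a_j$, $T_j$, $v_j(l,T_j)$, $\mathsf m_j(l,T_j,0)$ and $\phi_j(t)$ are Lipschitz in $\psi$, uniformly in $t\in[t_0,l]$.
\item[(ii)] (Crossings.) There is $\kappa\in(0,1]$ such that, for $j\neq k$ and $x>0$,
\[
\operatorname{Leb}\{t\in[t_0,l]:|c_j(t,\theta_0)-c_k(t,\theta_0)|\le x\}\le C_0x^\kappa .
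\]
\item[(iii)] (Kinks.) There are a finite set $\mathcal T$ and bounded functions $\gamma_j:[t_0,l]\to\mathbb R^d$, continuous outside $\mathcal T$, such that
\[
|\log c_j(t,\theta)-\log c_j(t,\theta_0)-\gamma_j(t)^\top(\theta-\theta_0)|\le C_0|\theta-\theta_0|^2
\]
whenever $\operatorname{dist}(t,\mathcal T)>C_0|\theta-\theta_0|$.
\end{enumerate}
\end{assumption}

Put $c_i^0=c^0(t_{i-1})$ and $\gamma_i^0=\gamma_{S_{t_{i-1}}}(t_{i-1})$, and define
\begin{gather*}
V_n=\frac1{2\sqrt n}\sum_{i=1}^n\gamma_i^0\Big(\frac{(X_{t_i}-X_{t_{i-1}})^2}{\Delta_nc_i^0}-1\Big),\qquad
I_n=\frac1{2n}\sum_{i=1}^n\gamma_i^0(\gamma_i^0)^\top,\\
I(S)=\frac1{2L}\int_{t_0}^l\gamma_{S_u}(u)\gamma_{S_u}(u)^\top du .
\end{gather*}
The \emph{identification event} is
\[
\mathcal I=\big\{\Theta_0(S)=\{\theta_0\}\text{ and }I(S)\text{ is nonsingular}\big\}.
\]

\begin{theorem}\label{thm:local}
Under Assumptions~\ref{ass:basic} and~\ref{ass:local}, the following hold conditionally on almost every path of $S$.
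\begin{enumerate}
\item[(i)] We have $I_n\to I(S)$, $V_n\Rightarrow\mathcal N(0,I(S))$, and
\[
\sup_{\eta\in\mathcal H}\ \sup_{|h|\le(\log n)^5}\Big|n\big[M_n(\theta_0+h/\sqrt n,\eta)-M_n(\theta_0,\eta)\big]-h^\top V_n+\tfrac12h^\top I_nh\Big|=O_p(n^{-\kappa/9}).
\]
The same expansion holds with $nM_n$ replaced by the complete-data log-likelihood $\sum_i\log f_{i,S_{t_{i-1}}}$.
\item[(ii)] On $\mathcal I$,
\[
\sqrt n(\hat\theta_n-\theta_0)=I_n^{-1}V_n+o_p(1)\ \Rightarrow\ \mathcal N\big(0,I(S)^{-1}\big).
\]
\item[(iii)] On $\mathcal I$, if $\Theta'$ is the subset of $\Theta$ where one given coordinate equals its true value, then
\[
2n\Big[\max_{\Theta}M_n(\cdot,\hat\eta_n)-\max_{\Theta'}M_n(\cdot,\hat\eta_n)\Big]\Rightarrow\chi_1^2 .
\]
\item[(iv)] On $\mathcal I$, assign to each cell the regime with the largest posterior probability at $(\hat\theta_n,\hat\eta_n)$. The fraction of cells $i$ for which this regime differs from $S_{t_{i-1}}$ is $O_p(n^{-\kappa/4})$.
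\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:local}.
\end{proof}

\begin{remark}
Under lattice switching, part (i) shows that the experiment in which $S$ and $\eta_0$ are revealed is locally asymptotically normal, with central sequence $V_n$ and information $I(S)$. On $\mathcal I$, part (ii) and Le Cam's third lemma show that $\hat\theta_n$ is regular in that experiment and attains the bound of the convolution theorem \citep[Chapters~6--8]{vdV}. The estimator uses neither $S$ nor $\eta_0$. Part (iv) justifies the local decoding used in the empirical analysis of \citet{MPRS}.
\end{remark}

\subsection{Unknown structural time points and deadlines}

Consider \eqref{eq:power}, and let $J\subset\cS$ be a given set of regimes whose decay starts inside the window. The block $\theta$ consists of all levels $\theta_j^-$ and of $(\theta_j^+,\tau_j,T_j)$ for $j\in J$. All other parameters belong to $\eta$. We suppose that, throughout the compact set $\Psi$:
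\begin{itemize}
\item $a_j$, $b_j^+$, $\theta_j^\pm$, $\pi_j$ and $q_{jk}$ ($k\ne j$) are positive, and $T_j>\max\{l,\tau_j\}$;
\item $t_0<\tau_j<l$ for $j\in J$, and $\tau_j\ge l$ for $j\notin J$;
\item the levels $(\theta_j^-)_{j\in\cS}$ are weakly increasing along one fixed ordering of $\cS$, and the deadlines $(T_j)_{j\in J}$ are weakly increasing along one fixed ordering of $J$.
\end{itemize}
The last condition fixes the labels of the flat parts and of the decaying parts of the curves.

\begin{corollary}\label{cor:dates}
In this setting let $\theta_0$ be interior to $\Theta$. Then Assumptions~\ref{ass:basic} and~\ref{ass:local} hold, with $\kappa=1/2$. The event $\mathcal I$ occurs if and only if, within $[t_0,l]$, every regime $j$ is occupied for a positive time before $\tau_{0,j}$ and every regime $j\in J$ is also occupied for a positive time after $\tau_{0,j}$. On this event, which has positive probability, all conclusions of Theorem~\ref{thm:local} apply jointly to the levels and to $(\theta_j^+,\tau_j,T_j)_{j\in J}$.
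\end{corollary}
\begin{proof}
See Appendix~\ref{app:local}.
\end{proof}

Thus $\tau_j$ is a regular parameter with rate $\sqrt n$. It produces no change-point asymptotics, because the volatility is continuous at $\tau_j$. Inverting the statistic in Theorem~\ref{thm:local}(iii) gives confidence sets for $T_j$, $j\in J$, and hence for the Time to Transition. They have the nominal asymptotic level conditionally on $\mathcal I$.

\section{Conclusion}\label{sec:concl}

On a fixed horizon, the SRDCM contrast converges to a limit that depends on the realized regime path. Its distance from that limit is governed by an explicit term of order $1/\log n$, produced by ties between regimes that fit the data equally badly. Near the true value the hidden regimes cost no information. On the identification event, the visible parameters, including the deadlines of the regimes whose decay has been observed, are estimated efficiently at rate $\sqrt n$. Outside that event we have proved only convergence to the set $\Theta_0(S)$. Limit laws there, and windows that reach a deadline, are not treated here.

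\begin{thebibliography}{99}

\bibitem[Cheng(2026)]{Cheng}
Cheng, Y. (2026). Filter stability and local asymptotic normality for hidden switching diffusions. arXiv:2612.21780.

\bibitem[Collin(2024)]{Collin24}
Collin, O. (2024). On the large interaction asymptotics of the free energy density of the Ising chain with disordered centered external field. arXiv:2403.19626.

\bibitem[Collin(2025)]{Collin25}
Collin, O. (2025). Further results on the free energy of the random field Ising chain in the case of centered disorder. arXiv:2511.18912.

\bibitem[Collin et~al.(2025)]{CGGH}
Collin, O., Giacomin, G., Greenblatt, R.~L. and Hu, Y. (2025). On the Lyapunov exponent for the random field Ising transfer matrix, in the critical case. arXiv:2501.08797.

\bibitem[De~Moor et~al.(2024)]{DSS}
De Moor, J., Sadel, C. and Schulz-Baldes, H. (2024). Scaling of the Lyapunov exponent at a balanced hyperbolic critical point. arXiv:2411.11063.

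\bibitem[Derrida and Hilhorst(1983)]{DH}
Derrida, B. and Hilhorst, H.~J. (1983). Singular behaviour of certain infinite products of random $2\times2$ matrices. \emph{J. Phys. A}, 16, 2641--2654.

\bibitem[Douc and Moulines(2012)]{DM}
Douc, R. and Moulines, E. (2012). Asymptotic properties of the maximum likelihood estimation in misspecified hidden Markov models. \emph{Ann. Statist.}, 40, 2697--2732.

\bibitem[Genon-Catalot and Jacod(1993)]{GJ}
Genon-Catalot, V. and Jacod, J. (1993). On the estimation of the diffusion coefficient for multi-dimensional diffusion processes. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, 29, 119--151.

\bibitem[Giacomin and Greenblatt(2022)]{GG}
Giacomin, G. and Greenblatt, R.~L. (2022). Lyapunov exponent for products of random Ising transfer matrices: the balanced disorder case. \emph{ALEA}, 19, 701--728.

\bibitem[Gobet(2001)]{Gobet}
Gobet, E. (2001). Local asymptotic mixed normality property for elliptic diffusion: a Malliavin calculus approach. \emph{Bernoulli}, 7, 899--912.

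\bibitem[Harrison(1985)]{Harrison}
Harrison, J.~M. (1985). \emph{Brownian Motion and Stochastic Flow Systems}. Wiley.

\bibitem[Iacus and Yoshida(2012)]{IY}
Iacus, S.~M. and Yoshida, N. (2012). Estimation for the change point of volatility in a stochastic differential equation. \emph{Stochastic Process. Appl.}, 122, 1068--1092.

\bibitem[{\L}ochowski and Mi{\l}o\'s(2013)]{LM}
{\L}ochowski, R.~M. and Mi{\l}o\'s, P. (2013). On truncated variation, upward truncated variation and downward truncated variation for diffusions. \emph{Stochastic Process. Appl.}, 123, 446--474.

\bibitem[Mercuri et~al.(2026)]{MPRS}
Mercuri, L., Perchiazzo, A., Rroji, E. and Stefani, I. (2026). Market-implied time to transition to a low-carbon economy: a stochastic modelling and inference framework. arXiv:2605.03082.

\bibitem[Peres and Quas(2011)]{PQ}
Peres, Y. and Quas, A. (2011). Entropy rate for hidden Markov chains with rare transitions. In \emph{Entropy of Hidden Markov Processes and Connections to Dynamical Systems}, 172--178. Cambridge University Press.

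\bibitem[van~der Vaart(1998)]{vdV}
van der Vaart, A.~W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.

\end{thebibliography}

\appendix

\section{Preliminary reductions}\label{app:prelim}

In the appendices we condition on a path of $S$ with finitely many jumps. Unconditional statements follow by bounded convergence. The constant $C$ may change from line to line and may depend on the path, but not on $n,i,j,\psi$ or $s\in\cS^n$. The integer $n$ is taken sufficiently large. We write $\Gamma_n=\log n$ and $s_i^0=S_{t_{i-1}}$, and $N(s)$ is the number of changes in a sequence $s$. Note that $N(s^0)\le C$.

The off-diagonal entries of $e^{Q\Delta_n}$ lie in $[1/(Cn),C/n]$, and its diagonal entries lie in $[1-C/n,1]$. Hence, for a constant $C_1$,
\begin{equation}\label{eq:prior}
|\log P_n^\eta(s)+\Gamma_nN(s)|\le C_1(N(s)+1).
\end{equation}

\begin{lemma}\label{lem:moments}
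Write the moments \eqref{eq:bridge} as $x+\Delta_n(\alpha_{ij}(\psi)+\alpha_{ij}'(\psi)x)$ and $\Delta_nc_{ij}(\psi)$. Under Assumption~\ref{ass:basic},
\[
|\alpha_{ij}|+|\alpha_{ij}'|\le C,\qquad|c_{ij}(\psi)-c_j(t_{i-1},\theta)|\le C/n .
\]
If Assumption~\ref{ass:local}(i) also holds, then $\alpha_{ij}$, $\alpha'_{ij}$ and $c_{ij}$ are $C$-Lipschitz in $\psi$.
\end{lemma}
\begin{proof}
For $t\le l$,
\begin{align*}
v_j(t,T_j)&=v_j(l,T_j)+\int_t^le^{-2a_j(T_j-u)}c_j(u,\theta)\,du,\\
\mathsf m_j(t,T_j,x)&=e^{-a_j(T_j-t)}x+\mathsf m_j(l,T_j,0)+a_j\int_t^le^{-a_j(T_j-u)}\phi_j(u)\,du .
\end{align*}
So $v_j(t,T_j)\in[1/C,C]$, and $v_j(t_i,T_j)/v_j(t_{i-1},T_j)=1+O(1/n)$. Moreover $v_j(t_{i-1},t_i)/\Delta_n=c_j(t_{i-1},\theta)+O(1/n)$. The affine functions $\mathsf m_j(t,T_j,x)$ and $(\mathsf m_j(t_{i-1},t_i,x)-x)/\Delta_n$ have bounded coefficients. Under Assumption~\ref{ass:local}(i), all these bounded quantities are $C$-Lipschitz in $\psi$. Substitution in \eqref{eq:bridge} proves the lemma.
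\end{proof}

Put $Z_i=(X_{t_i}-X_{t_{i-1}})/(\Delta_nc_i^0)^{1/2}$ and $\xi_i=Z_i^2-1$. Let $\Pp_n$ be the conditional law of the observations given $S$. Let $\Pp_n^*$ be the law under which the $Z_i$ are independent standard normal variables.

\begin{lemma}\label{lem:contig}
If $\Pp_n^*(A_n)\to0$, then $\Pp_n(A_n)\to0$.
\end{lemma}
\begin{proof}
Given $S$, equation \eqref{eq:dgp} is linear with bounded deterministic coefficients. Hence, under $\Pp_n$,
\begin{equation}\label{eq:trueZ}
Z_i=\sqrt{\Delta_n}\,\delta_i+\sigma_iZ_i' .
\end{equation}
Here the $Z_i'$ are independent standard normal innovations, and $\delta_i$ is a function of $X_{t_{i-1}}$ with $\E\delta_i^2\le C$. The numbers $\sigma_i\in[1/C,C]$ are deterministic, and $\sigma_i^2=1+O(1/n)$ except in the boundedly many cells where $S$ jumps. The Kullback--Leibler divergence of $\Pp_n$ from $\Pp_n^*$ is therefore
\[
\sum_{i=1}^n\big[K(\sigma_i^2)+\tfrac12\Delta_n\E\delta_i^2\big]\le C .
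\]
The data processing inequality gives $\Pp_n(A_n)\log(1/\Pp_n^*(A_n))\le C+\log2$.
\end{proof}

It thus suffices to prove $o_p$ and $O_p$ statements under $\Pp_n^*$. We work under this law unless stated otherwise. Put $r_{ij}(\psi)=c_i^0/c_{ij}(\psi)$ and $b_{ij}=\alpha_{ij}+\alpha_{ij}'X_{t_{i-1}}$, and define
\[
\ell_i(r)=-K(r)-\tfrac12(r-1)\xi_i,\qquad
\rho_{ij}(\psi)=\frac{(\Delta_nc_i^0)^{1/2}b_{ij}Z_i}{c_{ij}}-\frac{\Delta_nb_{ij}^2}{2c_{ij}} .
\]
Expanding the Gaussian density gives
\[
\log f_{ij}+\tfrac12\log(2\pi\Delta_n)=-\tfrac12(\log c_i^0+Z_i^2)+\ell_i(r_{ij})+\rho_{ij}.
\]
Consequently
\begin{equation}\label{eq:decomp}
nM_n(\psi)=-\frac12\sum_{i=1}^n(\log c_i^0+Z_i^2)+\log\mathcal L_n(\psi),
\end{equation}
where
\[
\mathcal L_n(\psi)=\sum_sP_n^\eta(s)e^{H_n(\psi,s)},\qquad
H_n(\psi,s)=\sum_{i=1}^n\big[\ell_i(r_{is_i}(\psi))+\rho_{is_i}(\psi)\big].
\]
Each $e^{H_n(\psi,s)}$ is a probability density with respect to $\Pp_n^*$. All variance ratios lie in a fixed compact subset of $(0,\infty)$, on which
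\begin{equation}\label{eq:K}
(r-1)^2/C\le K(r)\le C(r-1)^2,\qquad|K'(r)|\le C|r-1|,\qquad|\ell_i(r)|+|\ell_i'(r)|\le C(1+Z_i^2).
\end{equation}

\section{Proofs for Section~\ref{sec:global}}\label{app:global}

\subsection{A homogeneous block}

We first estimate the expected push at the lower barrier of a reflected random walk, uniformly in its drift. The test function is the classical one for reflected Brownian motion; see \citet{Harrison}.

\begin{lemma}\label{lem:walk}
Let $\zeta_i$ be i.i.d.\ with mean $0$, variance $1$ and $\E e^{|\zeta_1|/2}<\infty$. For $\nu\ge0$ and $x_0\in[0,B]$, define
\[
y_i=\nu+\zeta_i,\qquad\lambda_i=(-x_{i-1}-y_i)_+,\qquad\lambda_i'=(x_{i-1}+y_i-B)_+,\qquad x_i=x_{i-1}+y_i+\lambda_i-\lambda_i' .
\]
Let $\omega(\nu)=\nu/(e^{2\nu B}-1)$, with $\omega(0)=1/(2B)$. There are $B_0$ and $C$, depending only on the law of $\zeta_1$, such that for all $B\ge B_0$ and $n'\ge1$,
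\[
\Big|\E\sum_{i=1}^{n'}\lambda_i-n'\omega(\nu)\Big|\le C\Big(B+n'\frac{\log^2B}{B^2}\Big).
\]
\end{lemma}
\begin{proof}
Put $\nu_*=\log B/B$, $\Lambda=\E\sum_i\lambda_i$ and $\Lambda'=\E\sum_i\lambda_i'$.

\emph{Case $\nu\le\nu_*$.} Define $\varphi$ on $\mathbb R$, up to a constant, by
\[
\varphi'(x)=-\frac{e^{2\nu(B-x)}-1}{e^{2\nu B}-1},
\]
with $\varphi'(x)=-(B-x)/B$ when $\nu=0$. Then $\frac12\varphi''+\nu\varphi'=\omega(\nu)$, $\varphi'(0)=-1$, $\varphi'(B)=0$, and $|\varphi'|\le1$ on $[0,B]$. Also $\varphi''(0)\le2\nu+1/B\le3\nu_*$ and $\varphi'''=-2\nu\varphi''$. Hence
\[
0\le\varphi''(x+y)\le3\nu_*e^{2\nu|y|}\quad(x\in[0,B],\ y\in\mathbb R),\qquad\varphi''\le1/B\ \text{ on }[B,\infty).
\]
Take $B_0$ so large that $2\nu_*\le1/8$. A third-order Taylor expansion gives, uniformly in $x\in[0,B]$,
\begin{equation}\label{eq:free}
\E\varphi(x+y_1)-\varphi(x)=\nu\varphi'(x)+\tfrac12(1+\nu^2)\varphi''(x)+O(\nu_*^2)=\omega(\nu)+O(\nu_*^2).
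\end{equation}
Second-order expansions at the two barriers give
\begin{equation}\label{eq:refl}
|\varphi(x_i)-\varphi(x_{i-1}+y_i)+\lambda_i|\le\tfrac32\nu_*\lambda_i^2e^{2\nu\lambda_i}+\frac{(\lambda_i')^2}{2B}.
\end{equation}
We have $\lambda_i,\lambda_i'\le|y_i|$. On $\{|y_i|\le4\log B\}$ the right side of \eqref{eq:refl} is at most $C\nu_*(\log B)\lambda_i+2\nu_*\lambda_i'$. Its expectation on the complement is at most
\[
C\nu_*\E\big[y_1^2e^{|y_1|/8};\,|y_1|>4\log B\big]\le C\nu_*/B\le C\nu_*^2 .
\]
Summing \eqref{eq:free} and \eqref{eq:refl} over $i$, and using $|\varphi(x_{n'})-\varphi(x_0)|\le B$, we obtain
\[
|\Lambda-n'\omega(\nu)|\le B+Cn'\nu_*^2+C\nu_*(\log B)\Lambda+2\nu_*\Lambda' .
\]
The recursion for $x_i$ gives $\Lambda'\le\Lambda+n'\nu_*+B$. Also $\Lambda\le|\Lambda-n'\omega(\nu)|+n'/(2B)$. Substitute these two bounds. Since $\nu_*\log B\to0$ as $B\to\infty$, the resulting multiple of $|\Lambda-n'\omega(\nu)|$ can be absorbed on the left. Since $\nu_*\log B/B=\nu_*^2$, what remains is at most $C(B+n'\nu_*^2)$.

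\emph{Case $\nu>\nu_*$.} By induction, $x_i$ is nondecreasing in $\nu$, so $\lambda_i$ is nonincreasing in $\nu$. The function $\omega$ is nonincreasing as well, and $\omega(\nu_*)=\nu_*/(B^2-1)\le\nu_*^2$. By the first case, both $\Lambda$ and $n'\omega(\nu)$ lie in $[0,C(B+n'\nu_*^2)]$.
\end{proof}

With $z=4\Gamma\mu/w$ we have $\Phi_\Gamma(\mu,w)=\frac w{4\Gamma}\frac z{e^z-1}$. Differentiating, and using $z^2e^z\le(e^z-1)^2$, we find
\begin{equation}\label{eq:Phi}
0\le\Phi_\Gamma\le\frac w{4\Gamma},\qquad|\partial_\mu\Phi_\Gamma|\le1,\qquad|\partial_w\Phi_\Gamma|\le\frac1{4\Gamma},\qquad|\partial_\Gamma\Phi_\Gamma|\le\frac w{4\Gamma^2}.
\end{equation}
In particular, $F_\Gamma$ is bounded and Lipschitz on compact subsets of $(0,\infty)^m$, uniformly in $\Gamma\ge1$.

For an interval $A$ of integers, define
\[
\mathcal Z_A(r,\Gamma)=\sum_{s\in\cS^A}\exp\Big(\sum_{i\in A}\ell_i(r_{s_i})-\Gamma N(s)\Big),\qquad\varepsilon_\Gamma=\Big(\frac{\log\Gamma}{\Gamma}\Big)^2 .
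\]

\begin{lemma}\label{lem:block}
Uniformly in $A$, in $r$ in a compact subset of $(0,\infty)^m$, and in large $\Gamma$,
\[
\E\log\mathcal Z_A(r,\Gamma)=|A|F_\Gamma(r)+O(\Gamma+|A|\varepsilon_\Gamma).
\]
\end{lemma}
\begin{proof}
We may take $A=\{1,\dots,n'\}$.

\emph{Step 1: the best path within two regimes.} Let
\[
G^{jk}(\Gamma)=\max_{s\in\{j,k\}^A}\Big(\sum_i\ell_i(r_{s_i})-\Gamma N(s)\Big).
\]
Label the pair so that $\mu:=K(r_k)-K(r_j)\ge0$, and put $w=(r_j-r_k)^2/2$. We claim that
\begin{equation}\label{eq:ground}
\E G^{jk}(\Gamma)=n'\big[-K(r_j)+\Phi_\Gamma(\mu,w)\big]+O(\Gamma+n'\varepsilon_\Gamma).
\end{equation}
This is immediate when $w=0$, so let $w>0$. Set $U_0(j)=U_0(k)=0$ and
\[
U_i(j)=\max\{U_{i-1}(j)+\ell_i(r_j),\ U_{i-1}(k)+\ell_i(r_k)-\Gamma\},
\]
with the symmetric formula for $U_i(k)$. Thus $U_i(j)$ is the best score up to step $i$ when the next regime is $j$, and $G^{jk}(\Gamma)=\max\{U_{n'}(j),U_{n'}(k)\}$. Put
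\[
x_i=\frac{U_i(j)-U_i(k)+\Gamma}{\sqrt w},\qquad y_i=\frac{\ell_i(r_j)-\ell_i(r_k)}{\sqrt w},\qquad B=\frac{2\Gamma}{\sqrt w}.
\]
The recursion shows that $x_i$ is the projection of $x_{i-1}+y_i$ onto $[0,B]$, and that
\[
U_i(j)-U_{i-1}(j)=\ell_i(r_j)+\sqrt w\,(-x_{i-1}-y_i)_+ .
\]
Moreover $y_i=\nu\pm\xi_i/\sqrt2$, with $\nu=\mu/\sqrt w$ and a sign that does not depend on $i$. Since $w\le C$, we have $B\ge\Gamma/C$, and Lemma~\ref{lem:walk} applies. Finally, $\sqrt w\,\omega(\nu)=\Phi_\Gamma(\mu,w)$, $\sqrt w\,B=2\Gamma$, and $|G^{jk}(\Gamma)-U_{n'}(j)|\le\Gamma$. This proves \eqref{eq:ground}.

\emph{Step 2: lower bound.} We have $\log\mathcal Z_A\ge G^{jk}(\Gamma)$ for every pair. Apply \eqref{eq:ground} to a pair that attains the maximum in \eqref{eq:F}.

\emph{Step 3: upper bound.} Split $\cS$ into the classes $\{j:r_j\ge1\}$ and $\{j:r_j<1\}$. In each nonempty class choose one regime whose ratio is closest to $1$, and let $p(j)$ be the regime chosen in the class of $j$. The range of $p$ is a set $\{j_*,k_*\}$, possibly with $j_*=k_*$.

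If $y$ lies between $1$ and $x>0$, then $y(1+x-y)-x=(y-1)(x-y)\ge0$. Therefore
\[
\E e^{\ell_i(x)-\ell_i(y)}=\Big(\frac x{y(1+x-y)}\Big)^{1/2}\le1 .
\]
This applies to $x=r_j$ and $y=r_{p(j)}$. Let $\Gamma'=\Gamma-2\log\Gamma$. Since $N(p\circ s)\le N(s)$,
\[
\mathcal Z_A(r,\Gamma)\le e^{G^{j_*k_*}(\Gamma')}\sum_{s\in\cS^A}\Gamma^{-2N(s)}\prod_{i\in A}e^{\ell_i(r_{s_i})-\ell_i(r_{p(s_i)})}.
\]
By independence, the last sum has expectation at most $m(1+m\Gamma^{-2})^{n'}$. Take logarithms and apply Jensen's inequality to that sum:
\[
\E\log\mathcal Z_A(r,\Gamma)\le\E G^{j_*k_*}(\Gamma')+\log m+mn'\Gamma^{-2}\le n'F_{\Gamma'}(r)+C(\Gamma+n'\varepsilon_\Gamma).
\]
By \eqref{eq:Phi}, $|F_{\Gamma'}(r)-F_\Gamma(r)|\le C\Gamma^{-2}\log\Gamma$, which completes the proof.
\end{proof}

\subsection{The observed contrast}

\begin{proof}[Proof of Theorem~\ref{thm:global}]
The first term in \eqref{eq:decomp}, divided by $n$, equals $-\frac1{2L}\int_{t_0}^l(1+\log c^0(u))\,du+O_p(n^{-1/2})$. In view of \eqref{eq:Minf}, it remains to prove that
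\begin{equation}\label{eq:goal}
\sup_\psi\Big|\frac1n\log\mathcal L_n(\psi)-\frac1L\int_{t_0}^lF_{\Gamma_n}(r(u,\theta))\,du\Big|=O_p(\varepsilon_{\Gamma_n}).
\end{equation}

\emph{Step 1: freezing the coefficients.} Partition $\{1,\dots,n\}$ into at most $C\sqrt n$ intervals $A$, each of length at most $\sqrt n$, on which $s^0$ is constant. Let $r^A(\theta)=r(t_{\min A-1},\theta)$. By Lemma~\ref{lem:moments}, $|r_{ij}(\psi)-r_j^A(\theta)|\le Cn^{-1/2}$ for $i\in A$, and $|\rho_{ij}|\le Cn^{-1/2}(1+Z_i^2+X_{t_{i-1}}^2)$. Hence, by \eqref{eq:K},
\[
\sup_{\psi,s}\Big|H_n(\psi,s)-\sum_A\sum_{i\in A}\ell_i(r^A_{s_i}(\theta))\Big|\le\frac C{\sqrt n}\sum_{i=1}^n(1+Z_i^2+X_{t_{i-1}}^2)=O_p(\sqrt n).
\]

\emph{Step 2: separating the blocks.} We have $0\le N(s)-\sum_AN(s|_A)\le C\sqrt n$. Put
\[
Y_n^\pm(\theta)=\frac1n\sum_A\log\mathcal Z_A(r^A(\theta),\Gamma_n\mp C_1).
\]
Step 1 and \eqref{eq:prior} give, uniformly in $\psi$,
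\[
Y_n^-(\theta)-O_p(\Gamma_nn^{-1/2})\le\frac1n\log\mathcal L_n(\psi)\le Y_n^+(\theta)+O_p(n^{-1/2}).
\]

\emph{Step 3: the means.} By Lemma~\ref{lem:block} and \eqref{eq:Phi}, uniformly in $\theta$,
\[
\E Y_n^\pm(\theta)=\sum_A\frac{|A|}nF_{\Gamma_n}(r^A(\theta))+O(\varepsilon_{\Gamma_n}).
\]
The map $u\mapsto F_{\Gamma_n}(r(u,\theta))$ is bounded, and it is Lipschitz between the jumps of $S$, uniformly in $n$ and $\theta$. The last sum therefore differs from the normalized integral in \eqref{eq:goal} by $O(n^{-1/2})$.

\emph{Step 4: the fluctuations.} The blocks are independent, and $|\log\mathcal Z_A|\le C\sum_{i\in A}(1+Z_i^2)$. Thus
\[
\operatorname{Var}Y_n^\pm(\theta)\le Cn^{-2}\sum_A|A|^2\le Cn^{-1/2}.
\]
Take a $\Gamma_n^{-2}$-net of $\Theta$ with $O(\Gamma_n^{2d})$ points. By Chebyshev's inequality, $|Y_n^\pm-\E Y_n^\pm|\le\Gamma_n^{-2}$ on the whole net, except with probability $O(\Gamma_n^{2d+4}n^{-1/2})$. By \eqref{eq:K}, $Y_n^\pm$ is Lipschitz with constant $Cn^{-1}\sum_i(1+Z_i^2)$, which has bounded mean. Hence $\sup_\theta|Y_n^\pm-\E Y_n^\pm|=O_p(\Gamma_n^{-2})$. Together with Steps 2 and 3, this proves \eqref{eq:goal}.
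\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rate}]
(i) Fix $(u,\theta)$. Add the minimum of $K(r_1),\dots,K(r_m)$ to the term indexed by $(j,k)$ in \eqref{eq:F}, and multiply by $\Gamma$. The result is nonincreasing in $\Gamma$, because $z/(e^z-1)$ is decreasing. Its limit is $(r_j-r_k)^2/8$ if $j,k\in\mathcal J(u,\theta)$, and is at most $0$ otherwise. When $K(r_j)=K(r_k)$, we have $r_j-r_k=\log(r_j/r_k)=\log(c_k/c_j)$. Bounded convergence gives
\[
\Gamma R_\Gamma(\theta;S)\downarrow D(\theta;S)\qquad\text{as }\Gamma\to\infty .
\]
Let $D_*=\lim_\Gamma\max_\theta\Gamma R_\Gamma(\theta;S)$. The sets $\{\theta:\Gamma R_\Gamma(\theta;S)\ge D_*\}$ are nonempty, compact and nested, so they have a common point. Hence $D$ attains its maximum, which equals $D_*$. Both limits now follow from Theorem~\ref{thm:global}, since $\Gamma_n\varepsilon_{\Gamma_n}\to0$.

(ii) We have $0\le M_\infty(\theta_0;S)-M_\infty(\hat\theta_n;S)\le2\sup_\psi|M_n-M_\infty|=o_p(1)$. The claim follows from the continuity of $M_\infty(\cdot;S)$ and the compactness of $\Theta$.
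\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:counter}]
In this proof probabilities are unconditional. At $\theta_0$ we have $g_1(t)=\min\{2,3-t\}$ and $g_2(t)=\min\{1,(5-t)/4\}$. Thus $g_2<g_1$ on $[0,7/3)$ and $g_1<g_2$ on $(7/3,5/2]$.

(i) The integrand of $\overline M_\infty$ is at least $1+\min_j\log c_j(u,\theta_0)$. For $u\ne7/3$, equality holds exactly when $c_j(u,\theta)=c_j(u,\theta_0)$ for the regime $j$ with the lower true variance. A maximizer must therefore reproduce $g_2$ on $[0,7/3)$ and $g_1$ on $(7/3,5/2]$. Each interval contains a decaying piece, which determines both parameters of that regime. For nearby true values, each curve is still strictly the lower one on some subinterval of $(1,5/2)$, so the same argument applies.

(ii) We have
\[
\overline M_\infty(\theta_0)-M_\infty(\theta_0;S)=\frac1{2L}\int_0^{5/2}\log\frac{c^0(u)}{\min_jc_j(u,\theta_0)}\,du .
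\]
This can vanish only if $S$ jumps at time $7/3$, an event of probability zero. Now apply Corollary~\ref{cor:rate}(i).

(iii) The event $\{S\equiv1\}$ has the same probability $p_0>0$ under both parameters, and on it the observations have the same conditional law. With $\epsilon=|\theta'-\theta_0|/2$, every estimator $\tilde\theta_n$ therefore satisfies
\[
\Pp_{\theta_0}(|\tilde\theta_n-\theta_0|\ge\epsilon)+\Pp_{\theta'}(|\tilde\theta_n-\theta'|\ge\epsilon)\ge p_0.\qedhere
\]
\end{proof}

\section{Proofs for Section~\ref{sec:local}}\label{app:local}

Assumptions~\ref{ass:basic} and~\ref{ass:local} are in force, and $\Gamma=\Gamma_n$. ``With high probability'' means with $\Pp_n^*$-probability tending to one. By Kolmogorov's inequality and the law of large numbers, with high probability
\begin{equation}\label{eq:good}
\max_iX_{t_i}^2\le\Gamma,\qquad\sum_iZ_i^2\le2n .
\end{equation}
We write $\tO(x_n)$ for a quantity bounded by $C\Gamma^Cx_n$ on a single event of high probability, simultaneously for all parameters and sequences $s$ under consideration. We fix an $n^{-3}$-net of $\Psi$ whose cardinality is polynomial in $n$.

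\subsection{Bounds that hold for all regime sequences}

\begin{lemma}\label{lem:conc}
Let $w_{ij}(\psi)$ be deterministic weights that are $C$-Lipschitz in $\psi$. Let $(\zeta_i)$ be one of the sequences $(\xi_i)$, $(Z_i)$ and $(X_{t_{i-1}}Z_i)$. With high probability the following holds for all $\psi$, $s$ and $k$. If $A$ is a disjoint union of at most $k$ intervals, on each of which $s$ is constant, then
\[
\Big|\sum_{i\in A}w_{is_i}(\psi)\zeta_i\Big|\le\Gamma^2\Big[\Big(k\sum_{i\in A}w_{is_i}^2(\psi)\Big)^{1/2}+\frac kn\Big].
\]
\end{lemma}
\begin{proof}
By the Cauchy--Schwarz inequality, it suffices to treat one interval and one regime at a time. In the third case replace $X_{t_{i-1}}$ by $X_{t_{i-1}}\mathbf 1\{X_{t_{i-1}}^2\le\Gamma\}$, which changes nothing on \eqref{eq:good}. In all three cases, for $|x|\le1/4$, the conditional expectation of $e^{x\zeta_i}$ given the past is at most $e^{2\Gamma x^2}$. For a deterministic unit vector $(u_i)$, it follows that
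\[
\Pp_n^*\Big(\Big|\sum_iu_i\zeta_i\Big|>\Gamma^2\Big)\le2e^{\Gamma/8-\Gamma^2/4}.
\]
This is smaller than any power of $n$. A union bound over intervals, regimes and net points gives the inequality on the net, without the term $k/n$. On \eqref{eq:good}, moving from $\psi$ to the nearest net point changes each side by at most $C\Gamma^2n^{-2}$.
\end{proof}

Put $\mathcal K_n(\psi,s)=\sum_iK(r_{is_i}(\psi))$.

\begin{lemma}\label{lem:paths}
Let $q=q_n\ge\Gamma^2$ be deterministic. With high probability, for all $\psi$ and $s$,
\begin{gather}
|H_n(\psi,s)+\mathcal K_n(\psi,s)|\le\tfrac12\mathcal K_n(\psi,s)+C\Gamma^4(N(s)+1),\label{eq:HK}\\
\sum_{s':\,N(s')\ge q}P_n^\eta(s')e^{H_n(\psi,s')}\le e^{-q}.\label{eq:many}
\end{gather}
\end{lemma}
\begin{proof}
Let $k=N(s)+1$. By Lemma~\ref{lem:conc} and \eqref{eq:K},
\[
\Big|\sum_i(r_{is_i}-1)\xi_i\Big|\le C\Gamma^2\big(\sqrt{k\mathcal K_n}+k/n\big)\le\mathcal K_n+C\Gamma^4k .
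\]
The first term of $\rho_{ij}$ is a combination of $Z_i$ and $X_{t_{i-1}}Z_i$ with weights $O(n^{-1/2})$. By Lemma~\ref{lem:conc}, its sum along $s$ is $O(\Gamma^2k)$. The sum of the second terms is $O(\Gamma)$ on \eqref{eq:good}. This proves \eqref{eq:HK}.

By \eqref{eq:prior}, $P_n^\eta(s')\le\bar P(s'):=e^{C_1(N(s')+1)}n^{-N(s')}$. At most $m^{k+1}n^k/k!$ sequences have exactly $k$ changes. Since $\E e^{H_n(\psi,s')}=1$,
\[
\E\sum_{N(s')\ge q}\bar P(s')e^{H_n(\psi,s')}\le\sum_{k\ge q}\frac{C^{k+1}}{k!}\le e^{-3q}.
\]
By Markov's inequality and a union bound, with high probability this sum is at most $e^{-2q}$ at every net point. On \eqref{eq:good}, $H_n(\cdot,s')$ is Lipschitz with constant $Cn\Gamma$, so it changes by at most $1$ on passing to the nearest net point. This proves \eqref{eq:many}.
\end{proof}

\subsection{The local expansion and its consequences}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
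Put $\epsilon_n=\Gamma^5/\sqrt n$. For $\psi=(\theta,\eta)$ write $\bar\psi=(\theta_0,\eta)$ and $h=\sqrt n(\theta-\theta_0)$. In Steps 1--3 we assume $|\theta-\theta_0|\le\epsilon_n$.

\emph{Step 1: the sequences that carry the likelihood.} Let
\[
\mathcal G_n=\Big\{s:\ N(s)<\Gamma^{11},\ \ \sum_i\big(c_{s_i}(t_{i-1},\theta_0)-c_i^0\big)^2\le\Gamma^{16}\Big\}.
\]
This set contains $s^0$ and does not depend on $\psi$. Since $\mathcal K_n(\psi,s^0)\le C\Gamma^{10}$, the term $s=s^0$ alone gives $\mathcal L_n(\psi)\ge e^{-C\Gamma^{10}}$, by \eqref{eq:prior} and \eqref{eq:HK}.

If $s\notin\mathcal G_n$ and $N(s)<\Gamma^{11}$, then $\mathcal K_n(\psi,s)\ge\Gamma^{16}/C-C\Gamma^{10}$. In that case \eqref{eq:HK} gives $H_n(\psi,s)\le-\Gamma^{11}$. Combining this with \eqref{eq:many} for $q=\Gamma^{11}$, we obtain, with high probability and uniformly in $\psi$,
\begin{equation}\label{eq:mass}
\sum_{s\notin\mathcal G_n}P_n^\eta(s)e^{H_n(\psi,s)}\le2e^{-\Gamma^{11}}\le n^{-1}\mathcal L_n(\psi).
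\end{equation}

Let $A(s)=\{i:s_i\ne s_i^0\}$. By Assumption~\ref{ass:local}(ii) and Lipschitz continuity in time, there are at most $Cn^{1-\kappa/4}$ indices $i$ at which two of the numbers $c_j(t_{i-1},\theta_0)$ are within $n^{-1/4}$ of each other. Every other index in $A(s)$ contributes at least $n^{-1/2}$ to the sum defining $\mathcal G_n$. Hence
\begin{equation}\label{eq:hamming}
|A(s)|\le Cn^{1-\kappa/4}+\Gamma^{16}\sqrt n\le Cn^{1-\kappa/4}\qquad(s\in\mathcal G_n).
\end{equation}

\emph{Step 2: these sequences have nearly the same likelihood ratio.} Let $s\in\mathcal G_n$. By Lemma~\ref{lem:moments}, $\rho_{ij}(\psi)-\rho_{ij}(\bar\psi)$ is a combination of $Z_i$ and $X_{t_{i-1}}Z_i$ with weights $O(\epsilon_nn^{-1/2})$, plus a term that is $O(\epsilon_n\Gamma/n)$ on \eqref{eq:good}. Lemma~\ref{lem:conc} gives
\[
\sum_i\big[\rho_{is_i}(\psi)-\rho_{is_i}(\bar\psi)\big]=\tO(n^{-1/2}).
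\]
The set $A(s)$ is a disjoint union of at most $C\Gamma^{11}$ intervals on which both $s$ and $s^0$ are constant. Let $s'$ be either $s$ or $s^0$. We have $|r_{ij}(\psi)-r_{ij}(\bar\psi)|\le C\epsilon_n$ and $\sum_i(r_{is_i'}(\bar\psi)-1)^2\le C\Gamma^{16}$. By \eqref{eq:K} and the Cauchy--Schwarz inequality,
\[
\sum_{i\in A(s)}\big|K(r_{is_i'}(\psi))-K(r_{is_i'}(\bar\psi))\big|\le C\Gamma^8\epsilon_n|A(s)|^{1/2}+C\epsilon_n^2|A(s)| .
\]
By Lemma~\ref{lem:conc},
\[
\sum_{i\in A(s)}\big[r_{is_i'}(\psi)-r_{is_i'}(\bar\psi)\big]\xi_i=\tO\big(\epsilon_n|A(s)|^{1/2}+n^{-1}\big).
\]
Both quantities are $\tO(n^{-\kappa/8})$ by \eqref{eq:hamming}. The sequences $s$ and $s^0$ agree outside $A(s)$. Writing $H_n^0(\psi)=\sum_i\ell_i(r_{is_i^0}(\psi))$, we conclude that
\begin{equation}\label{eq:same}
H_n(\psi,s)-H_n(\bar\psi,s)=H_n^0(\psi)-H_n^0(\bar\psi)+\tO(n^{-\kappa/8})\qquad(s\in\mathcal G_n).
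\end{equation}
The weights $P_n^\eta(s)$ are the same at $\psi$ and $\bar\psi$. Applying \eqref{eq:mass} at both points therefore yields
\begin{equation}\label{eq:oracle}
n[M_n(\psi)-M_n(\bar\psi)]=H_n^0(\psi)-H_n^0(\bar\psi)+\tO(n^{-\kappa/8}).
\end{equation}

\emph{Step 3: expansion along the true path.} Define $e_i(\psi)$ by
\[
r_{is_i^0}(\psi)-1=-(\theta-\theta_0)^\top\gamma_i^0+e_i(\psi).
\]
These weights are $C$-Lipschitz in $\psi$, and $|e_i|\le C\epsilon_n$. By Assumption~\ref{ass:local}(iii) and Lemma~\ref{lem:moments}, $|e_i|\le C\epsilon_n^2$ except at the $O(n\epsilon_n)$ indices with $\operatorname{dist}(t_{i-1},\mathcal T)\le C_0\epsilon_n$. Thus
\[
\sum_ie_i^2\le Cn\epsilon_n^3=\tO(n^{-1/2}),
\]
and $\sum_ie_i\xi_i=\tO(n^{-1/4})$ by Lemma~\ref{lem:conc}. Using $K(r)=(r-1)^2/4+O(|r-1|^3)$, and the Cauchy--Schwarz inequality for the cross term, we get
\[
H_n^0(\psi)=h^\top V_n-\tfrac12h^\top I_nh+\tO(n^{-1/4}).
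\]
In particular $H_n^0(\bar\psi)=\tO(n^{-1/4})$. With \eqref{eq:oracle}, this proves the expansion in (i). The complete-data version is the case $s=s^0$ of \eqref{eq:same}. By Lemma~\ref{lem:contig}, both hold under $\Pp_n$.

\emph{Step 4: the limit of $V_n$ under $\Pp_n$.} The function $u\mapsto\gamma_{S_u}(u)$ is bounded and has finitely many discontinuities, so $I_n\to I(S)$. By \eqref{eq:trueZ},
\[
\xi_i=(Z_i'^2-1)+(\sigma_i^2-1)Z_i'^2+\Delta_n\delta_i^2+2\sqrt{\Delta_n}\,\delta_i\sigma_iZ_i' .
\]
Multiply by $\gamma_i^0$ and sum over $i$. The second and third terms give sums bounded in $L^1$. The fourth gives a martingale bounded in $L^2$. Hence
\[
V_n=\frac1{2\sqrt n}\sum_i\gamma_i^0(Z_i'^2-1)+O_p(n^{-1/2}).
\]
The leading term has covariance $I_n$, and Lyapunov's theorem completes the proof of (i).

\emph{Step 5: a deterministic lower bound on $\mathcal I$.} We claim that
\begin{equation}\label{eq:coercive}
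\min_s\mathcal K_n(\psi,s)=\sum_i\min_jK(r_{ij}(\psi))\ge n|\theta-\theta_0|^2/C\qquad\text{whenever }|\theta-\theta_0|\ge n^{-1/2}.
\end{equation}
For $x\in(0,1)$, let $A_x$ be the set of indices $i$ such that $\operatorname{dist}(t_{i-1},\mathcal T)\ge x$ and the numbers $c_j(t_{i-1},\theta_0)$ are pairwise at least $x$ apart. For large $n$, at most $Cnx^\kappa$ indices lie outside $A_x$. Since $I(S)$ is nonsingular, we can fix $x$ so small that the least eigenvalue of $n^{-1}\sum_{i\in A_x}\gamma_i^0(\gamma_i^0)^\top$ is bounded away from zero for large $n$.

Let $n^{-1/2}\le|\theta-\theta_0|\le\epsilon_0$, where $\epsilon_0$ is small relative to $x$. For $i\in A_x$, the minimum over $j$ is attained at $s_i^0$. By Assumption~\ref{ass:local}(iii), Lemma~\ref{lem:moments} and \eqref{eq:K},
\[
K(r_{is_i^0}(\psi))\ge\big((\theta-\theta_0)^\top\gamma_i^0\big)^2/C-C|\theta-\theta_0|^4 .
\]
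Summing over $A_x$, and decreasing $\epsilon_0$ if necessary, proves \eqref{eq:coercive} in this range.

For $|\theta-\theta_0|\ge\epsilon_0$, the average $n^{-1}\sum_i\min_jK(r_{ij}(\psi))$ converges uniformly to $M_\infty(\theta_0;S)-M_\infty(\theta;S)$. This limit is bounded away from zero, because $\Theta_0(S)=\{\theta_0\}$. Since $\Theta$ is bounded, \eqref{eq:coercive} follows.

\emph{Step 6: the maximizers.} We have $\mathcal K_n(\bar\psi,s^0)\le C/n$, so \eqref{eq:prior} and \eqref{eq:HK} give $\mathcal L_n(\bar\psi)\ge e^{-C\Gamma^4}$. Now let $|\theta-\theta_0|\ge\epsilon_n$. Lemma~\ref{lem:paths} with $q=\Gamma^5$, together with \eqref{eq:coercive}, gives
\[
\mathcal L_n(\psi)\le e^{-\Gamma^5}+e^{-\Gamma^{10}/C+C\Gamma^9}<\mathcal L_n(\bar\psi).
\]
Thus, with high probability and for all $\eta$ at once, every $\theta$ with $M_n(\theta,\eta)\ge M_n(\theta_0,\eta)$ satisfies $|h|\le\Gamma^5$. By Lemma~\ref{lem:contig}, the same holds with $\Pp_n$-probability tending to one. We now work under $\Pp_n$.

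Let $\hat h=\sqrt n(\hat\theta_n-\theta_0)$ and $h^*=I_n^{-1}V_n=O_p(1)$. With probability tending to one, both are admissible and lie in the range of (i). Comparing the contrast at these two points gives
\[
\tfrac12(\hat h-h^*)^\top I_n(\hat h-h^*)=O_p(n^{-\kappa/9}),
\]
which proves (ii).

Since $\theta_0\in\Theta'$, the maximizer over $\Theta'$ is localized in the same way. Let $k$ be the constrained coordinate. Maximizing the quadratic in (i) with and without the constraint $h_k=0$ shows that the statistic in (iii) equals
\[
(I_n^{-1}V_n)_k^2/(I_n^{-1})_{kk}+o_p(1).
\]
This converges in law to $\chi_1^2$.

Finally, by \eqref{eq:mass} and \eqref{eq:hamming}, the posterior mean of $|A(s)|$ at $(\hat\theta_n,\hat\eta_n)$ is at most $Cn^{1-\kappa/4}$ with probability tending to one. In a wrongly decoded cell, the true regime has posterior probability at most $1/2$. The number of such cells is therefore at most twice this mean, which proves (iv).
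\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:dates}]
\emph{Regularity.} On $[t_0,l]$,
\begin{equation}\label{eq:logc}
\log c_j(t,\theta)=2\log\theta_j^-+2\theta_j^+\mathbf 1\{t>\tau_j\}\log\frac{T_j-t}{T_j-\tau_j}.
\end{equation}
By compactness, $T_j-l$ and $T_j-\tau_j$ are bounded away from zero. So \eqref{eq:logc} is bounded and Lipschitz, and the same holds for $\phi_j$ on $[t_0,l]$. Moreover,
\[
v_j(l,T_j)=(\theta_j^-)^2\int_0^{T_j-l}e^{-2a_jy}\min\Big\{1,\Big(\frac y{T_j-\tau_j}\Big)^{2\theta_j^+}\Big\}dy .
\]
The function $z^p|\log z|$ is bounded on $(0,1]$, uniformly for $p$ bounded away from zero. The integrand is therefore bounded and Lipschitz in the parameters, uniformly in $y$. Hence $v_j(l,T_j)$ is positive and Lipschitz. The same substitution shows that $\mathsf m_j(l,T_j,0)$ is Lipschitz. This gives Assumptions~\ref{ass:basic} and~\ref{ass:local}(i).

Let $\mathcal T=\{\tau_{0,j}:j\in J\}$. If $\operatorname{dist}(t,\mathcal T)>|\theta-\theta_0|$, the indicator in \eqref{eq:logc} is constant along the segment from $\theta_0$ to $\theta$. Taylor's formula then gives Assumption~\ref{ass:local}(iii). The vector $\gamma_j(t)$ vanishes outside the block of regime $j$. In the coordinates $(\theta_j^-,\theta_j^+,\tau_j,T_j)$, and with true values understood, it equals $(2/\theta_j^-,0,0,0)$ for $t\le\tau_j$, and
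\begin{equation}\label{eq:grad}
2\Big(\frac1{\theta_j^-},\ \log\frac{T_j-t}{T_j-\tau_j},\ \frac{\theta_j^+}{T_j-\tau_j},\ \frac{\theta_j^+}{T_j-t}-\frac{\theta_j^+}{T_j-\tau_j}\Big)\qquad\text{for }t>\tau_j .
\end{equation}
For $j\notin J$, only the first coordinate is present.

\emph{Crossings.} Since $\theta_0$ is interior, the order constraints are strict at $\theta_0$. The true levels are thus distinct, and so are the true deadlines of the regimes in $J$. On each closed interval cut out by $\mathcal T$, the function $\log c_j-\log c_k$ is of one of three types: a nonzero constant; a function with nonvanishing derivative; or a function with derivative
\[
\frac{2\theta_k^+}{T_k-t}-\frac{2\theta_j^+}{T_j-t}.
\]
Over a common denominator, this derivative has a nonzero affine numerator. In every case there are finitely many zeros, each of order at most two. Assumption~\ref{ass:local}(ii) follows with $\kappa=1/2$.

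\emph{Information.} The matrix $I(S)$ is block diagonal. For $j\notin J$, the block is positive exactly when regime $j$ is occupied for a positive time. Let $j\in J$. On any interval after $\tau_{0,j}$, the last three functions in \eqref{eq:grad} form a basis of the span of $1$, $\log(T_j-t)$ and $1/(T_j-t)$, and the first function lies in that span. Occupation before $\tau_{0,j}$ alone thus gives rank one, and occupation after $\tau_{0,j}$ alone gives rank three. If both occur, a null vector has first coordinate zero and hence vanishes. So $I(S)$ is nonsingular exactly under the stated occupation condition. This condition has positive probability, because all switching rates are positive.

\emph{Uniqueness.} Assume the occupation condition, and let $\theta\in\Theta_0(S)$. For $j\in J$, there is an interval on which $c^0$ is the decaying part of $c_j(\cdot,\theta_0)$. One of the finitely many analytic pieces of $c_1(\cdot,\theta),\dots,c_m(\cdot,\theta)$ agrees with it on a set of positive measure. That piece is not constant, so it is the decaying part of some regime $k\in J$. By analyticity and comparison of logarithmic derivatives,
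\begin{equation}\label{eq:match}
T_k=T_{0,j},\qquad\theta_k^+=\theta_{0,j}^+,\qquad\theta_k^-(T_k-\tau_k)^{-\theta_k^+}=\theta_{0,j}^-(T_{0,j}-\tau_{0,j})^{-\theta_{0,j}^+}.
\end{equation}
The true deadlines are distinct, so $j\mapsto k$ is a permutation of $J$. The order constraint forces it to be the identity.

In the same way, occupation before $\tau_{0,j}$ shows that each of the $m$ distinct true levels is one of $\theta_1^-,\dots,\theta_m^-$. The order constraint gives $\theta_j^-=\theta_{0,j}^-$ for every $j$. The last equation in \eqref{eq:match} then gives $\tau_j=\tau_{0,j}$ for $j\in J$. Hence $\Theta_0(S)=\{\theta_0\}$.
\end{proof}

\end{document}
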